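# The exact step size requirement for last-iterate convergence of mSGD with i.i.d., mean-square smooth gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the step size condition $\sum_n\epsilon_n^2<\infty$ can be relaxed for momentum-based stochastic gradient descent (mSGD) with i.i.d. samples and unbiased, mean-square smooth gradient estimates of finite variance. The step sizes are non-summable and decrease to zero. The loss on $\mathbb R^N$ is smooth and non-negative, its gradient stays away from zero at infinity, and its stationary values contain no interval. The answer depends on the dimension. For $N\ge3$, the last-iterate gradient tends to zero almost surely on every such problem if and only if
$$\sum_n \frac1n\big(\sqrt n\,\epsilon_n\big)^{2N/(N-2)}<\infty .$$
We also find the exact conditions for $N=1$ and $N=2$, whose critical step sizes are $n^{-1/2}$ and $(n\log\log n)^{-1/2}$. In particular, $\epsilon_n=1/\sqrt n$ guarantees convergence on this class only in dimension one. Our counterexamples are $C^\infty$ losses with one stationary point, on which the iterates are unbounded with probability arbitrarily close to one. For $N\ne2$, their gradient estimates are gradients of sample losses.

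## 1 Introduction

Many learning problems ask for a minimizer of a loss $g:\mathbb R^N\to\mathbb R$, given only unbiased estimates $G(\theta,\xi)$ of $\nabla g(\theta)$. A standard method is mSGD, the stochastic form of Polyak's heavy ball method [2]:
$$v_n=\alpha v_{n-1}+\epsilon_nG(\theta_n,\xi_n),\qquad \theta_{n+1}=\theta_n-v_n. \tag{1}$$
Here $\alpha\in[0,1)$ is the momentum coefficient, $\epsilon_n$ is the step size and $\xi_n$ is a sample. The case $\alpha=0$ is SGD.

Under the Robbins–Monro conditions $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$ [1], a second moment bound on the noise gives $\nabla g(\theta_n)\to0$ almost surely for smooth losses that are bounded below [3, 4]. These conditions exclude the popular choice $\epsilon_n=1/\sqrt n$. Jin, He, Chen, Cheng and Gupta [5] proposed to keep the second moment bound and require only $\sum\epsilon_n^{2+\eta_0}<\infty$ with $0\le\eta_0<1/2$.

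Other work obtains larger step sizes from higher moments [6, 7]. The sharpest results of this kind are due to Nguyen et al. [8] for stochastic approximation and to Jin et al. [9] for momentum methods. They show, under their respective stability assumptions, that $p$ conditional moments correspond to $\sum\epsilon_n^p<\infty$. Their necessity proofs use rare shocks, in a model that lets the noise law change with $n$.

Identically distributed noise behaves differently. For additive i.i.d. errors, Li [10] showed that the Robbins–Monro procedure with steps $n^{-1/p}$ converges exactly when the errors have $p$ moments. This already rules out the full range of exponents stated in [5], but it supports the main example there, $\epsilon_n=1/\sqrt n$. Nguyen et al. [8, Section 2.6] note that their counterexample does not cover i.i.d. noise, and they ask for convergence conditions at the borderline exponent.

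Learning problems lie between these two models: the samples are i.i.d., but the noise depends on the parameter. A standard assumption on this dependence is mean-square smoothness [11]. To our knowledge, the exact step size requirement in this setting was not known.

## 2 Problem of interest and contributions

We say that a step size sequence *guarantees convergence* on a class of problems if $\nabla g(\theta_n)\to0$ almost surely for every problem in the class and all $\theta_1,v_0\in\mathbb R^N$. Our aim is to characterize these sequences under i.i.d. sampling and finite variance. The precise setting is given in Assumptions 3.1 and 3.2. The contributions are as follows.

1) Under mean-square smoothness, we prove convergence under a dimension-dependent condition $(S_N)$. For every $N$, it is strictly weaker than $\sum\epsilon_n^2<\infty$. No moment above the second is used.

2) We prove that $(S_N)$ is necessary, for every monotone schedule and every momentum coefficient. For $N\ne2$, the counterexamples satisfy all the conditions that [5] places on the loss and the noise. For $N=2$, our gradient estimate is unbiased and mean-square smooth, but it is not the gradient of a sample loss.

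3) Without mean-square smoothness, we show that $\sum\epsilon_n^2<\infty$ is necessary for $N\ge2$, even for i.i.d. smooth sample losses. For $p=2$ and $N\geq 2$, this carries the necessity of the condition in [8, 9] over to i.i.d. sampling.

**Paper outline.** Section 3 states the theorems and sketches their proofs. Section 4 applies them to common schedules, and Section 5 concludes. Complete proofs are in the Appendix.

## 3 Main results

### 3.1 Convergence of mSGD beyond square-summable step sizes

**Assumption 3.1.** *The loss $g$ and the jointly measurable estimate $G$ satisfy the following.*

1. *The samples $\xi_n$ are i.i.d., and $\mathbb E\,G(\theta,\xi)=\nabla g(\theta)$ for all $\theta$.*
2. *$g\ge0$, and $\nabla g$ is $c$-Lipschitz.*
3. *$\mathbb E\|G(\theta,\xi)\|^2\le M(1+\|\nabla g(\theta)\|^2)$ for a constant $M$.*
4. *$\liminf_{\|\theta\|\to\infty}\|\nabla g(\theta)\|>0$, and the set $\{g(\theta):\nabla g(\theta)=0\}$ contains no interval.*

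The first half of condition 4 is the non-flatness condition of [7], which Theorem 3.1 of [5] does not assume. The second half holds under the assumptions of [5], which allow only finitely many stationary values.

**Assumption 3.2.** *$\alpha\in[0,1)$, and the step sizes are deterministic, positive and non-increasing, with $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.*

**Assumption 3.3** (mean-square smoothness). *There is $L$ such that $\mathbb E\|G(x,\xi)-G(x',\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.*

Put $u_n=n\epsilon_n^2$. Our step size condition is
$$(S_N):\qquad\begin{cases}\ \sup_n u_n<\infty, & N=1,\\[2pt] \ \sum_n \frac1n e^{-\kappa/u_n}<\infty\ \text{ for some }\kappa>0, & N=2,\\[2pt] \ \sum_n \frac1n u_n^{N/(N-2)}<\infty, & N\ge3.\end{cases}$$
The three cases mirror the Morrey, Trudinger [13] and Sobolev embeddings of the space $H^1$. Letting $N\to\infty$ in the exponent gives the Robbins–Monro condition.

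**Theorem 3.1.** *Under Assumptions 3.1–3.3 and $(S_N)$, for all $\theta_1,v_0\in\mathbb R^N$, the iterates of (1) are almost surely bounded and satisfy $\nabla g(\theta_n)\to0$.*

**Proof sketch of Theorem 3.1.**

Step 1: The ODE method [6, 12] reduces the theorem to showing that noise values of order $1/\epsilon_n$ occur only finitely often (Lemma B.5).

Step 2: We split the noise into dyadic layers by size. The $L^2$ norm of layer $j$ is a Lipschitz function $f_j(\theta)$, and Assumption 3.3 makes the local $H^1$ energies of these functions summable.

Step 3: A Lipschitz peak of height $h$ costs energy at least of order $h^2$, $h^2/\log(e/h)$ or $h^N$, for $N=1$, $N=2$ and $N\ge3$ respectively (Lemma B.3). Condition $(S_N)$ is dual to this cost (Lemma B.4).

### 3.2 Divergence of mSGD under larger step sizes

Call $g$ a *single-well loss* if it has the following properties:

- it is non-negative and $C^\infty$, with bounded Hessian;
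- the origin is its only stationary point;
- $\liminf_{\|\theta\|\to\infty}\|\nabla g(\theta)\|/\|\theta\|>0$.

Such a loss meets the conditions on $g$ in Assumption 3.1 and in [5, Assumptions 3.1 and 3.3]. Call $G$ a *sample gradient* if $G=\nabla_\theta g(\theta,\xi)$ for $C^\infty$ sample losses with $\mathbb E\,g(\theta,\xi)=g(\theta)$.

**Theorem 3.2.** *Let Assumption 3.2 hold, let $(S_N)$ fail, and let $\delta>0$. There are a single-well loss $g$ on $\mathbb R^N$, an estimate $G$ satisfying Assumptions 3.1 and 3.3, and a point $\theta_1$ such that (1) with $v_0=0$ satisfies*
$$\mathbb P\Big(\limsup_{n\to\infty}\|\nabla g(\theta_n)\|=\infty\Big)\ge1-\delta. \tag{2}$$
*If $N\ne2$, then $G$ can be chosen to be a sample gradient.*

At a fixed point, all jump sizes share one finite variance budget. This is why $1/\sqrt n$ works for additive noise. A moving iterate can meet, at each new location, noise tuned to the current step size. Mean-square smoothness limits how many such locations fit into a bounded set, and that limit depends on $N$.

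**Proof sketch of Theorem 3.2.** The case $\sup u_n=\infty$ is elementary (Appendix A). Otherwise we proceed as follows.

Step 1: We divide time into geometrically growing stages. Stage $k$ receives a point $x_k$ and a rare noise field that causes large jumps at $x_k$ (Lemmas B.6 and B.7).

Step 2: We build a loss whose last coordinate acts as a clock. It holds the iterate near $x_k$ for a fixed fraction of stage $k$ (Lemma B.8).

Step 3: Near the points $x_k$, the noise is orthogonal to the clock. A descent inequality shows that little time is spent elsewhere. So the clock stays accurate, and infinitely many jumps occur.

**Corollary 3.1.** *Under Assumption 3.2, the step sizes guarantee convergence on the problems in $\mathbb R^N$ satisfying Assumptions 3.1 and 3.3 if and only if $(S_N)$ holds.*

Thus, for $N\ge3$, the conclusion of [5, Theorem 3.1] fails at $\epsilon_n=1/\sqrt n$ even if one adds i.i.d. sampling, mean-square smoothness and uniqueness of the stationary point. The next theorem shows what happens when Assumption 3.3 is dropped or replaced.

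**Theorem 3.3.** *Let Assumption 3.2 hold.*

*(a) For $N\ge2$, the step sizes guarantee convergence under Assumption 3.1 alone if and only if $\sum\epsilon_n^2<\infty$. If the sum diverges, then for each $\delta>0$, (2) holds for some single-well loss, sample gradient and starting point.*

*(b) For any $N$, consider the problems satisfying Assumption 3.1 in which, on each ball, $\|G(\cdot,\xi)\|$ is bounded by a square-integrable function of $\xi$. The step sizes guarantee convergence on this class if and only if $\sup_n n\epsilon_n^2<\infty$.*

Part (b) is a direct extension of the additive case [10], included for comparison.

## 4 Examples

The table shows when convergence is guaranteed under Assumptions 3.1 and 3.2. Each entry follows by substitution into Corollary 3.1 or Theorem 3.3.

| $\epsilon_n$ for large $n$ | No further condition ($N\ge2$) | Mean-square smooth | Square-integrable bound |
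|---|---|---|---|
| $n^{-\tau}$, $0<\tau<\frac12$ | no | no | no |
| $n^{-1/2}$ | no | iff $N=1$ | yes |
| $(n\log\log n)^{-1/2}$ | no | iff $N\le2$ | yes |
| $n^{-1/2}(\log n)^{-\tau}$, $0<\tau<\frac12$ | no | iff $N<\frac{2}{1-2\tau}$ | yes |
| $(n\log n)^{-1/2}$ | no | yes | yes |

## 5 Conclusion

Under Assumptions 3.1–3.3, square summability of the step sizes can be relaxed exactly to $(S_N)$. The threshold depends on the dimension and does not depend on the momentum coefficient. One refinement remains open: we have not shown that $(S_2)$ is necessary when $G$ must be both mean-square smooth and a sample gradient.

# Appendix

Let $Z(\theta,\xi)=G(\theta,\xi)-\nabla g(\theta)$, and write $G_n,Z_n$ for the values at $(\theta_n,\xi_n)$. Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$, and set
$$\gamma_n=\frac{\epsilon_n}{1-\alpha},\qquad T_n=\sum_{i<n}\gamma_i,\qquad \beta=\frac\alpha{1-\alpha},\qquad \hat\theta_n=\theta_n-\beta v_{n-1}.$$
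This standard change of variables [15] turns (1) into
$$\hat\theta_{n+1}=\hat\theta_n-\gamma_nG_n,\qquad v_n=\alpha v_{n-1}+(1-\alpha)\gamma_nG_n. \tag{3}$$
Hence, for $m\ge n$,
$$\theta_m=\theta_n-\sum_{i=n}^{m-1}\gamma_i\big(\nabla g(\theta_i)+Z_i\big)+\beta(v_{m-1}-v_{n-1}). \tag{4}$$
If $(\theta_n)$ is bounded, then so are $v_n$, $\gamma_nG_n$ and $\gamma_nZ_n$. So for a single-well loss,
$$\limsup\gamma_n\|Z_n\|=\infty\quad\Longrightarrow\quad\limsup\|\nabla g(\theta_n)\|=\infty. \tag{5}$$
Balls $B(x,r)$ are closed, $x^{(i)}$ is the $i$-th coordinate of $x$, and $\mathbf e_i$ is the $i$-th unit vector. The constant $C$ may change from line to line.

## A An example with additive noise

Suppose $\sup u_n=\infty$. Choose integers $m_1\ge2$ and $m_{k+1}\ge2m_k$ with $u_{m_k}\ge k^4$. Let $\xi$ take each of the values $\pm k/\epsilon_{m_k}$ with probability $1/(2m_k)$, and the value $0$ otherwise. Then $\mathbb E\xi^2\le\sum k^{-2}$ and $\mathbb E\xi=0$. Take
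$$g(\theta,\xi)=\tfrac12\|\theta\|^2+\xi\theta^{(1)}.$$
This problem satisfies Assumptions 3.1 and 3.3 and the condition in Theorem 3.3(b).

For $m_k/2<n\le m_k$, we have $\mathbb P(\epsilon_n|\xi_n|\ge k)\ge1/m_k$. These events are independent and their probabilities have an infinite sum. By the second Borel–Cantelli lemma and (5), $\limsup\|\nabla g(\theta_n)\|=\infty$ almost surely.

## B Useful lemmas

Lemma B.1 is from the literature. Lemmas B.2, B.3 and B.5 adapt standard arguments. The main new steps are Lemmas B.4, B.7 and B.8.

**Lemma B.1** (Lévy; [17, Theorem 12.15]). *If $E_n\in\mathcal F_{n+1}$, then almost surely on $\{\sum_n\mathbb P(E_n\mid\mathcal F_n)=\infty\}$, infinitely many $E_n$ occur.*

**Lemma B.2.** *Under Assumptions 3.1 and 3.2, let $\mathcal E_n=g(\hat\theta_n)+\|v_{n-1}\|^2$. There are $\gamma_*,C>0$, depending only on $c,M,\alpha$, such that if $\gamma_m\le\gamma_*$ and $n\ge m$, then*
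$$\sum_{i=m}^n\gamma_i\,\mathbb E\big(\|\nabla g(\theta_i)\|^2+\|v_{i-1}\|^2\big)\le4\,\mathbb E\mathcal E_m+C\sum_{i=m}^n\gamma_i^2<\infty .$$

**Lemma B.3.** *Let $Q_1(h)=h^2$, $Q_2(h)=h^2/\log(e/h)$ and $Q_N(h)=h^N$ for $N\ge3$, with $Q_N(0)=0$. If $f:\mathbb R^N\to\mathbb R$ is 1-Lipschitz and $f(x_0)=h\in[0,1]$, then*
$$Q_N(h)\le C_N\int_{B(x_0,2)}\big(f^2+\|\nabla f\|^2\big).$$

For the next two lemmas, let $\pi_R(t)=\sup_{\|x\|\le R}\mathbb P(\|Z(x,\xi)\|>t)$, and consider the condition
$$\sup_nu_n<\infty\quad\text{and}\quad\sum_n\pi_R(\delta/\epsilon_n)<\infty\ \text{ for all }R,\delta>0. \tag{6}$$

**Lemma B.4.** *Assumptions 3.1–3.3 and $(S_N)$ imply (6).*

**Lemma B.5.** *Under Assumptions 3.1, 3.2 and (6), almost surely $(\theta_n)$ is bounded and $\nabla g(\theta_n)\to0$.*

The remaining lemmas concern the lower bound. They assume $N\ge2$, Assumption 3.2 and $\sup u_n<\infty$. Then $\gamma_n=O(n^{-1/2})$ and $T_{n+1}=O(n^{1/2})$, so $\gamma_nT_{n+1}\le\Gamma$ for some $\Gamma$. For $k\geq1$, define the *stage* $P_k$ and its weight $\omega_k$ by
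$$t_k=100^k,\quad n_k=\min\{n:T_n\ge t_k\},\quad P_k=\{n:n_k\le n<n_{k+1}\},\quad \bar\gamma_k=\gamma_{n_k},\quad \omega_k=t_k\bar\gamma_k\le\Gamma .$$
Put $w_k=\omega_k$ if $\omega_{k+1}\ge\omega_k/2$, and $w_k=0$ otherwise. By monotonicity of the step sizes,
$$w_k>0,\ n\in P_k\quad\Longrightarrow\quad\gamma_n\ge\bar\gamma_k/200. \tag{7}$$

**Lemma B.6.** *If $\nu\ge1$ and $\sum u_n^\nu/n=\infty$, then $\sum w_k^\nu=\infty$. If $(S_2)$ fails, then $\sum_{w_k>0}e^{-\kappa/w_k}=\infty$ for every $\kappa>0$.*

We write points as $(y,z)\in\mathbb R^{N-1}\times\mathbb R$ and call $z$ the *height*.

**Lemma B.7.** *Let $(S_N)$ fail, and let an integer $m\ge2$ and $\Lambda>0$ be given. There is $m'\ge4m$ with the following property. For $m\le k<m'$ there are points $x_k=(p_k,b_k)\in[-10,10]^N$, numbers $a_k\ge0$, and smooth vector fields $V_k$ supported in $(-20,20)^N$, such that:*

1. *consecutive heights satisfy $b_k-b_{k+1}\ge k^{-2}$;*
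2. *$\sum_k\|DV_k\|^2\le1$ everywhere;*
3. *on $B(x_k,k^{-2})$, we have $\|V_k\|\ge a_k$ and $V_i^{(N)}=0$ for every $i$;*
4. *$\sum_kw_ka_k^2\ge\Lambda$.*

*If $N\ge3$, the $V_k$ are gradients of smooth functions bounded by a constant that depends only on $N$.*

A *route* consists of points $x_k=(p_k,b_k)$, numbers $a_k\ge0$ and smooth vector fields $V_k$, defined for all large $k$, such that:

- (R1) $x_k\to0$ and $b_k-b_{k+1}\ge k^{-3}$;
- (R2) the $V_k$ are supported in $B(0,1/2)$, and $\sum_k\|V_k\|^2\le1$ everywhere;
- (R3) on $B(x_k,k^{-3})$, we have $\|V_k\|\ge a_k$ and $V_i^{(N)}=0$ for every $i$;
- (R4) $\sum_kw_ka_k^2=\infty$.

**Lemma B.8.** *Given a route and $\delta>0$, there are a single-well loss $g$, a point $\theta_1$, an index set $I$, and numbers $q_k>0$ with $\sum_{k\in I}\sqrt{q_k}\le1$, such that (2) holds for $v_0=0$ and the following i.i.d. noise. For $k\in I$, the sample $\xi$ equals each of $\pm k$ with probability $q_k/2$, and it equals $0$ otherwise. The noise is*
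$$Z(\theta,\pm k)=\pm V_k(\theta)/\sqrt{q_k},\qquad Z(\theta,0)=0. \tag{8}$$

### B.1 Proof of Lemma B.2

By induction, all iterates have finite second moments. Smoothness of $g$ gives
$$\langle\nabla g(\hat\theta_n),\nabla g(\theta_n)\rangle\ge\tfrac12\|\nabla g(\theta_n)\|^2-\tfrac12c^2\beta^2\|v_{n-1}\|^2 .$$
Convexity and (3) give $\|v_n\|^2\le\alpha\|v_{n-1}\|^2+\gamma_n^2\|G_n\|^2$. Applying the descent inequality for $g$ to (3), we get
$$\begin{aligned}\mathbb E[\mathcal E_{n+1}\mid\mathcal F_n]\le\mathcal E_n&-\tfrac{\gamma_n}2\|\nabla g(\theta_n)\|^2-\big(1-\alpha-\tfrac12c^2\beta^2\gamma_n\big)\|v_{n-1}\|^2\\&+(1+\tfrac c2)M\gamma_n^2\big(1+\|\nabla g(\theta_n)\|^2\big).\end{aligned}$$
For small $\gamma_n$, this is at most $\mathcal E_n-\frac{\gamma_n}4(\|\nabla g(\theta_n)\|^2+\|v_{n-1}\|^2)+C\gamma_n^2$. Take expectations and sum. ∎

### B.2 Proof of Lemma B.3

Let $x_0=0$ and $h>0$. For almost every unit vector $e$ and every $s\in[1,2]$,
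$$h/2\le f(he/2)\le|f(se)|+\int_{h/2}^2\|\nabla f(re)\|\,dr .$$
Put $J=\int_{h/2}^2r^{1-N}dr$. The Cauchy–Schwarz inequality gives
$$h^2/4\le2f(se)^2+2J\int_0^2\|\nabla f(re)\|^2r^{N-1}dr .$$
Integrating over $s$ and $e$ yields $h^2\le C(1+J)\int_{B(0,2)}(f^2+\|\nabla f\|^2)$. In each of the three cases, $1+J\le Ch^2/Q_N(h)$. ∎

### B.3 Proof of Lemma B.4

**Step sizes.** For $N\ge2$, write $(S_N)$ as $\sum\Psi(u_n)/n<\infty$, with $\Psi(u)=e^{-\kappa/u}$ or $\Psi(u)=u^{N/(N-2)}$. Since $u_n\ge u_{2^k}/2$ for $2^{k-1}<n\le2^k$,
$$\sum_k\Psi(u_{2^k}/2)<\infty. \tag{9}$$
So $u_{2^k}\to0$. Also $u_n\le2u_{2^k}$ for $2^k\le n<2^{k+1}$. Hence $\sup u_n<\infty$ in every dimension.

**Layers.** Fix $R$. Choose $K>L$ with $K^2\ge\mathbb E\|Z(x,\xi)\|^2$ on $B(0,R+2)$. For $j\ge1$, let $\Theta_j(r)$ be the length of $[0,r]\cap[2^{j-1},2^j]$, and put
$$f_j(x)=K^{-1}\big(\mathbb E\,\Theta_j(\|Z(x,\xi)\|)^2\big)^{1/2},\qquad h_j=\max_{B(0,R)}f_j .$$
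We have $\sum_j|\Theta_j(r)-\Theta_j(r')|^2\le|r-r'|^2$. The noise $Z$ also satisfies Assumption 3.3, because centering reduces second moments. The triangle inequality in $L^2$ therefore gives
$$\sum_j|f_j(x)-f_j(x')|^2\le\|x-x'\|^2,\qquad \sum_jf_j^2\le1\ \text{ on }B(0,R+2).$$
By Rademacher's theorem and Fatou's lemma, applied to each partial derivative, $\sum_j\|\nabla f_j\|^2\le N$ almost everywhere. Lemma B.3 and Markov's inequality now give
$$\sum_jQ_N(h_j)<\infty,\qquad \pi_R(2^j)\le4^{1-j}K^2h_j^2. \tag{10}$$

**Summation.** By monotonicity, $\sum_n\pi_R(\delta/\epsilon_n)\le\sum_{k\ge0}2^k\pi_R(\delta/\epsilon_{2^k})$. Group the indices $k$ by the value $j=\lfloor\log_2(\delta/\epsilon_{2^k})\rfloor$. Each group is finite, and only finitely many $k$ have $j<1$.

For a nonempty group $j\ge1$, let $k_j$ be its largest member. Then $2^{k_j}\le4^{j+1}\delta^{-2}u_{2^{k_j}}$, so by (10) the group contributes at most
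$$2^{k_j+1}\pi_R(2^j)\le Cu_{2^{k_j}}h_j^2 .$$
For $N=1$, these bounds are summable by (10). For $N\ge2$, the $k_j$ are distinct, so by (9) and (10) it suffices to show that
$$wh^2\le C\big(Q_N(h)+\Psi(w)\big)\qquad\text{for }0<h\le1\text{ and bounded }w>0 .$$
For $N\ge3$, this is Young's inequality. For $N=2$, if $w\log(e/h)\le\kappa$, then $wh^2\le\kappa Q_2(h)$. Otherwise $h<e\Psi(w)$, so $wh^2\le ew\Psi(w)$. ∎

### B.4 Proof of Lemma B.5

**Step 1: a convergent subsequence.** Let $\phi_t$ be the flow of $-\nabla g$. Choose $b,R_0>0$ with $\|\nabla g\|\ge b$ outside $B(0,R_0)$. Since $g\ge0$, the flow from any $x$ must reach this ball, and it loses at least $b(\|x\|-R_0)$ in value on the way. So the sublevel sets of $g$ are compact.

Call $x$ a *resting point* if $\theta_n\to x$ and $v_{n-1}\to0$ along some subsequence. Since $\sum_{i<n}\gamma_i^2=o(T_n)$, Lemma B.2 and Fatou's lemma give $\liminf(\|\nabla g(\theta_n)\|^2+\|v_{n-1}\|^2)=0$ almost surely. By Assumption 3.1(4), a resting point exists.

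**Step 2: the noise averages out.** We use the two-excursion argument of [16]. Fix $R,\delta>0$, and let $X_i=\gamma_iZ_i\mathbf 1\{\|\theta_i\|\le R\}$. By (6), almost surely $\|X_i\|\le\delta$ for all large $i$.

Let $W_l=\{i:l\le T_i<l+1\}$, and let $\tilde\gamma_l$ be the largest $\gamma_i$ with $i\in W_l$. For large $l$, we have $\sum_{i\in W_l}\gamma_i\in[1/2,2]$, and hence $\tilde\gamma_l^2\le2\sum_{i\in W_{l-1}}\gamma_i^3$. Since $\gamma_i=O(i^{-1/2})$, it follows that $\sum_l\tilde\gamma_l^2<\infty$.

By Doob's inequality, from any stopping time in $W_l$, the conditional probability that the partial sums of $X_i$ move by more than $\delta$ within $W_l$ is at most $C\tilde\gamma_l$. Two successive such moves have probability at most $C^2\tilde\gamma_l^2$, which is summable. So almost surely, for large $l$, all partial sums starting at the beginning of $W_l$ have norm at most $3\delta$.

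Fix a sample path that has a resting point and on which this holds for all integers $R$ and all rational $\delta>0$.

**Step 3: tracking the flow.** Let $n^+$ be the first index with $T_{n^+}\ge T_n+1$. Let $K$ be a sublevel set of $g$, and choose an integer $R$ with $K\subset B(0,R-1)$. We claim that there are $\eta>0$ and $\rho_n\to0$ such that, for large $n$, the conditions
$$\theta_n\in K,\qquad\|v_{n-1}\|\le\eta \tag{11}$$
imply, for $n\le m\le n^+$,
$$\|v_{m-1}\|\le\alpha^{m-n}\|v_{n-1}\|+\rho_n,\qquad\|\theta_m-\phi_{T_m-T_n}(\theta_n)\|\le C(\|v_{n-1}\|+\rho_n). \tag{12}$$

Suppose that $\theta_n,\dots,\theta_{m-1}\in B(0,R)$. The first bound follows from (3) and Step 2. The flow stays in $K$ and satisfies (4) with the noise and velocity terms replaced by an error $O(\gamma_n)$. So Step 2 and the discrete Gronwall inequality give the second bound. If $C(\eta+\rho_n)<1$, that bound puts $\theta_m$ in $B(0,R)$. The claim follows by induction on $m$.

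**Step 4: convergence.** Let $x$ be a resting point, and let $\ell>g(x)$ be a number that is not a stationary value. For $K=\{g\le\ell\}$, compactness gives $\max_Kg\circ\phi_1<\ell$. By (12), for small $\eta$ and large $n$, the conditions (11) pass from $n$ to $n^+$. They hold for arbitrarily large $n$, because $x$ is a resting point.

Hence $(\theta_n)$ is bounded. Then $v_n\to0$ by (3) and Step 2, and (12) gives $\limsup g(\theta_n)\le\ell$. By Assumption 3.1(4), we may let $\ell\downarrow g(x)$. Every limit point is now a resting point, so $g(\theta_n)$ converges.

If a limit point $x$ were not stationary, (12) would make $\phi_1(x)$ a limit point with a smaller value of $g$. So every limit point is stationary. ∎

### B.5 Proof of Lemma B.6

For large $k$ and $n\in P_k$, monotonicity gives
$$u_n\le\gamma_nT_{n+1}\le101\,\omega_k,\qquad\sum_{i\in P_k}\epsilon_i^2\le\sum_{i\in P_k}\gamma_i^2\le101\,\omega_k. \tag{13}$$
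Also $u_n^\nu/n=\epsilon_n^2u_n^{\nu-1}$ and $e^{-\kappa/u_n}/n\le\kappa^{-1}\epsilon_n^2e^{-\kappa/(2u_n)}$. Summing over each stage proves both claims with $\omega_k$ in place of $w_k$.

In particular, $\omega_k$ does not decay geometrically, so some $w_i$ is positive. For each later $k$, let $i<k$ be the last index with $w_i>0$. Then
$$\omega_k\le2^{-(k-i-1)}\omega_{i+1}\le100\cdot2^{-(k-i-1)}w_i .$$
For $0<w\le\Gamma$, we have
$$\sum_{j\ge0}(100\cdot2^{-j}w)^\nu\le Cw^\nu,\qquad\sum_{j\ge0}e^{-\kappa2^j/(100w)}\le Ce^{-\kappa/(100w)} .$$
Grouping the indices $k$ by $i$ proves the claims for $w_k$. ∎

### B.6 Proof of Lemma B.7

Fix a smooth function $U$ supported in the open unit ball, with $\|D^2U\|\le1$ and $U(x)=c_0x^{(1)}$ on $B(0,1/2)$ for some $c_0>0$.

**Case $N\ge3$.** Let $\nu=N/(N-2)$. By Lemma B.6, we can choose $m'\ge4m$ so that $\Sigma=\sum_{m\le k<m'}w_k^\nu$ is as large as we wish. Define
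$$r_k=(w_k^\nu/\Sigma)^{1/N},\qquad b_k=2-\sum_{m\le i<k}(r_i^N+i^{-2})\in[0,2].$$
Then property 1 holds, $\sum r_k^N=1$, and $w_kr_k^2=\Sigma^{1-2/N}r_k^N$.

We want disjoint balls of radii $r_k$ centered at these prescribed heights. The intervals $I_k=(b_k-r_k^N,b_k]$ are disjoint, and the function
$$F(z)=\sum_ir_i^{N-1}\mathbf 1\{|z-b_i|\le3r_i\}$$
has integral 6. Call $k$ *active* if $r_k\ge2k^{-2}$ and $F\le12$ at some point of $I_k$. The set $\{F>12\}$ has length at most $1/2$, and $\sum_{k\ge2}(2k^{-2})^N\le1/4$. Hence $\sum_{k\text{ active}}r_k^N\ge1/4$.

Choose $p_k\in[-8,8]^{N-1}$ for the active indices one at a time, in order of decreasing radius. A ball $B(x_i,r_i)$ placed earlier can meet $B(x_k,r_k)$ only if $|b_i-b_k|\le2r_i$ and $\|p_i-p_k\|\le2r_i$. Since $r_k^N\le r_k\le r_i$, the first inequality implies $|z-b_i|\le3r_i$ on all of $I_k$. The forbidden values of $p_k$ therefore have volume at most $12\cdot4^{N-1}<16^{N-1}$. So the active balls can be made disjoint.

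For active $k$, set
$$V_k=\nabla\big[r_k^2\,U((\cdot-x_k)/r_k)\big],\qquad a_k=c_0r_k .$$
For the other $k$, set $V_k=0$, $a_k=0$ and $p_k=(10,0,\dots,0)$. Then $B(x_k,k^{-2})$ misses all active balls. Properties 2 and 3 follow from disjointness and the choice of $U$. Finally, $\sum w_ka_k^2\ge c_0^2\Sigma^{1-2/N}/4\ge\Lambda$ when $\Sigma$ is large.

**Case $N=2$.** We use overlapping copies of a smoothed form of Moser's truncated logarithm [14]. Fix $\Lambda'>0$. For infinitely many integers $J$, at least $2J^2$ indices satisfy $w_k\ge\Lambda'/\log J$. Otherwise only $O(J^2)$ of the numbers $e^{\Lambda'/w_k}$ would be at most $J$. That would give $\sum e^{-3\Lambda'/w_k}<\infty$, contrary to Lemma B.6.

Take such a $J\ge\max(m,4)$, and a set $\mathcal A$ of $J^2$ such indices, all larger than $J^2$. Let $m'=1+\max\mathcal A$ and $\iota(k)=\#\{i\in\mathcal A:i<k\}$. Put
$$p_k=\frac{\iota(k)\bmod J}{J},\qquad b_k=2-\frac{\iota(k)}{J^2}-\sum_{m\le i<k}i^{-2}.$$
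Property 1 holds, and the points $x_k$ with $k\in\mathcal A$ are at least $1/J$ apart.

Let $\chi$ be a fixed smooth cutoff, supported in the unit ball and equal to 1 on $B(0,1/2)$. Put $f(x)=-\chi(x)\log(\|x\|^2+J^{-2})$, so that $\|\nabla f(x)\|\le C/(\|x\|+1/J)$. For any $x$ and any integer $l\geq0$, at most $C(l+1)$ of the separated points lie at distance between $l/J$ and $(l+1)/J$ from $x$. Therefore, for an absolute constant $C_1$,
$$\sum_{k\in\mathcal A}\|\nabla f(x-x_k)\|^2\le C_1J^2\log J .$$
For $k\in\mathcal A$, set
$$V_k(x)=\frac{f(x-x_k)}{\sqrt{C_1J^2\log J}}\,\mathbf e_1,\qquad a_k^2=\frac{\log J}{C_1J^2}.$$
For the other $k$, set $V_k=0$ and $a_k=0$. Property 2 is immediate. Property 3 holds because $f\ge\log J$ on $B(0,1/J)$. Finally, $\sum w_ka_k^2\ge\Lambda'/C_1$, so we take $\Lambda'=C_1\Lambda$. ∎

### B.7 Proof of Lemma B.8

We fix a large integer $k_0$. The constants $C$ below do not depend on $k_0$ or $k$. Discard the indices $k\le k_0$ from the route, so that $\|x_k\|\le1/2$ for those that remain, and add the point $x_{k_0}=(0,1)$. For $k\ge k_0$, let
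$$d_k=k^{-3}/10,\qquad\lambda_k=t_k^{-1/10},\qquad s_k=8d_k/t_{k+1}<\lambda_k,\qquad\mathcal C_k=B(x_k,3d_k).$$
By (R1), the intervals $[b_k-3d_k,b_k+3d_k]$ are disjoint.

By (R4), there are $A_k\ge1$ with $A_k\to\infty$ and $\sum w_ka_k^2/A_k^2=\infty$. Put
$$I=\{k>k_0:w_ka_k>0\},\qquad q_k=(\bar\gamma_ka_k/A_k)^2 .$$
Since $a_k\le1$, we have $\sum\sqrt{q_k}\le\Gamma\sum_{k>k_0}t_k^{-1}\le1$. The noise (8) is centered, and $\mathbb E\|Z\|^2\le1$ by (R2).

**Step 1: the loss.** Fix a smooth convex function $h\ge0$ that vanishes exactly on $(-\infty,1]$ and has $h''=4$ on $[3/2,\infty)$. Then $h'(r)\ge r$ for $r\ge2$. Define the convex function
$$\Phi(y)=\sum_{j\ge1}\vartheta_jh(j\|y\|),\qquad\vartheta_1=1,\quad0<\vartheta_j\le2^{-j}\ \ (j\ge2).$$
The first term vanishes at every $p_k$. Each other term is nonzero at only finitely many $p_k$, since $p_k\to0$. So the $\vartheta_j$ can be chosen small enough that
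$$\|\nabla\Phi(p_k)\|\le e^{-9}\lambda_kd_k\quad\text{for all }k. \tag{14}$$

Fix a smooth non-decreasing function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define a slope function by
$$H(z)=\begin{cases}0,&z\le0,\\ s_k,&b_k-d_k\le z\le b_k,\\ \lambda_k,&b_{k+1}+d_{k+1}\le z\le b_k-2d_k,\\ \lambda_{k_0},&z\ge1+d_{k_0}.\end{cases}$$
On the remaining intervals $[b_k-2d_k,b_k-d_k]$ and $[b_k,b_k+d_k]$, interpolate with affine copies of $S$. Let
$$S_k^-(z)=S\Big(\frac{z-b_k}{d_k}+3\Big),\qquad S_k^+(z)=S\Big(\frac{z-b_k}{d_k}-2\Big),\qquad\psi_k(y)=1-e^{-\|y-p_k\|^2}.$$
The loss is
$$g(y,z)=\Phi(y)+h(1-z)+h(z-1)+\int_0^zH+\sum_{k\ge k_0}\lambda_k\big[S_k^-(z)\psi_k(y)+S_k^+(z)(1-\psi_k(y))\big].$$

For every $j$, we have $\sum_k\lambda_kd_k^{-j}<\infty$. So all derivatives of $H$ tend to 0 at $z=0$, and the last series converges uniformly with all its derivatives. Thus $g$ is non-negative and $C^\infty$, with a Hessian bound independent of $k_0$.

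The $k$-th bracket is non-decreasing in $z$. It equals 0 for $z\le b_k-3d_k$, equals $\psi_k(y)$ for $|z-b_k|\le2d_k$, and equals 1 for $z\ge b_k+3d_k$. Hence
$$H(z)\le\partial_zg\le C\ \text{ for }0<z\le2,\qquad\partial_zg=H(z)\ \text{ for }|z-b_k|\le2d_k. \tag{15}$$
We have $\partial_zg>0$ for $z>0$ and $\partial_zg<0$ for $z<0$. At $z=0$, the gradient is $(\nabla\Phi(y),0)$, which vanishes only at $y=0$. The gradient of the first three terms of $g$ grows linearly, and that of the others is bounded. So $g$ is a single-well loss.

Next, let $D_k=\{(y,z):z\ge b_{k+1}-2d_{k+1}\}\setminus\bigcup_i\mathcal C_i$. We claim that
$$\|\nabla g\|\ge\mu_k:=e^{-9}\lambda_{k+1}d_{k+1}\quad\text{on }D_k. \tag{16}$$
If $|z-b_i|>2d_i$ for all $i$, then $\partial_zg\ge H(z)\ge\lambda_k$. Otherwise $|z-b_i|\le2d_i$ for some $i\le k+1$. Then $r=\|y-p_i\|\ge2d_i$ and $\nabla_yg=\nabla\Phi+\lambda_i\nabla\psi_i$. There are two cases.

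- If $r\ge3$, then $\|\nabla\Phi(y)\|\ge2$ and $\|\nabla\psi_i\|\le1$, so $\|\nabla_yg\|\ge1$.
- If $r\le3$, convexity of $\Phi$ and (14) give $\langle\nabla_yg,(y-p_i)/r\rangle\ge2\lambda_ire^{-9}-\|\nabla\Phi(p_i)\|\ge e^{-9}\lambda_id_i$.

This proves (16).

**Step 2: a good event.** Start at $\theta_1=(0,1)$ with $v_0=0$, and write $\theta_n=(y_n,z_n)$. On the segment $\{0\}\times[1-d_{k_0},1]$ there is no noise, and $\nabla g=(0,s_{k_0})$. Since $T_{n_{k_0}}\le2t_{k_0}$, induction shows that for $n\le n_{k_0}$,
$$y_n=0,\qquad0\le1-z_n\le s_{k_0}T_n\le d_{k_0}/4,\qquad\|v_{n-1}\|\le\gamma_1s_{k_0}. \tag{17}$$
In particular, $\mathcal E_{n_{k_0}}\le C$.

Let $Y_k=\sum_{n\in P_k}\gamma_n\mathbf 1\{\theta_n\in D_k\}$. Lemma B.2 from time $n_{k_0}$, together with (13) and (16), gives
$$\mathbb EY_k\le Ck\mu_k^{-2}\le t_k^{1/4}\qquad(k\ge k_0).$$
For $n\in P_k$, define the martingale differences $X_n=\gamma_nZ_n^{(N)}\mathbf 1\{z_n\ge b_{k+1}-2d_{k+1}\}$. By (R3), they vanish unless $\theta_n\in D_k$. Hence
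$$\sum_{n\in P_k}\mathbb EX_n^2\le\bar\gamma_k\,\mathbb EY_k\le\Gamma t_k^{-3/4}.$$
Put $\eta_k=t_k^{-1/4}$. Let $\Omega_0$ be the event that, for every $k\ge k_0$,
$$Y_k\le t_k/4\qquad\text{and}\qquad\max_{m\in P_k}\Big|\sum_{n=n_k}^mX_n\Big|\le\eta_k .$$
By the Markov and Doob inequalities, $\mathbb P(\Omega_0^c)\le C\sum_{k\ge k_0}t_k^{-1/4}\le\delta$.

**Step 3: the clock.** We work on $\Omega_0$ and prove by induction that
$$b_k-d_k/4\le z_{n_k}\le b_k+3d_k/2,\qquad|v^{(N)}_{n_k-1}|\le4\eta_{k-1}. \tag{18}$$
The case $k=k_0$ follows from (17).

Assume (18) for $k$. Let $m^*$ be the first index after $n_k$ at which the height leaves $[b_{k+1}-d_{k+1},b_k+2d_k]$, or $n_{k+1}$ if that comes first. For $n_k\le n<m^*$, (15) gives $\gamma_n|G_n^{(N)}|\le C\bar\gamma_k+2\eta_k\le3\eta_k$. So by (3),
$$|v_n^{(N)}|\le4\eta_{k-1}\alpha^{n-n_k+1}+3\eta_k. \tag{19}$$
Let $\zeta=d_{k+1}/100$, which exceeds $C\eta_k$ because $k_0$ is large. By (19), each step before $m^*$ changes the height by at most $\zeta$. By (4) and (19),
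$$\Big|z_n-z_m-\sum_{i=n}^{m-1}\gamma_i\,\partial_zg(\theta_i)\Big|\le\zeta\qquad(n_k\le n\le m\le m^*). \tag{20}$$

*(a) The height barely rises.* Since $\partial_zg\ge0$, (20) gives $z_m\le z_n+\zeta$. In particular, $z_m\le b_k+2d_k$ for $n_k\le m\le m^*$.

*(b) The height does not fall too fast.* Let $j\in\{k,k+1\}$ and $\ell\in[b_j-d_j/4,b_j]$, with $z_{n_k}\ge\ell$. We claim that $z_m\ge\ell-d_j/4$ whenever $n_k\le m\le m^*$ and $T_m\le2t_j$.

If not, take the first $m$ that violates this, and the last $n<m$ with $z_n\ge\ell$. For $n<i<m$, we have $z_i\in[b_j-d_j,b_j]$, so $\partial_zg(\theta_i)=s_j$. Applying (20) from time $n+1$ gives
$$z_m\ge\ell-2\zeta-2t_js_j\ge\ell-0.18\,d_j,$$
a contradiction.

Taking $j=k+1$ and $\ell=b_{k+1}$ gives $z_m\ge b_{k+1}-d_{k+1}/4$ for $n_k\le m\le m^*$. Together with (a), this shows that $m^*=n_{k+1}$. Taking $j=k$ and $\ell=b_k-d_k/4$, and using (a) again, gives
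$$|z_n-b_k|\le2d_k\qquad\text{whenever }t_k\le T_n\le2t_k. \tag{21}$$

*(c) The height reaches the next level.* Suppose that $z_m>b_{k+1}+d_{k+1}$ for all $n_k\le m\le n_{k+1}$. Then $\partial_zg\ge s_k$ throughout the stage. Let $n\le n_{k+1}$ be the last index with $z_n\ge b_k-2d_k$. By (18) and (20),
$$T_n-T_{n_k}\le4d_k/s_k=t_{k+1}/2 .$$
After time $n$ we have $\partial_zg\ge\lambda_k$, so (20) gives $T_{n_{k+1}}-T_n\le1+2/\lambda_k$. These two bounds contradict $T_{n_{k+1}}-T_{n_k}\ge0.98\,t_{k+1}$.

Hence $z_m\le b_{k+1}+d_{k+1}$ for some $m$ in this range, and (a) gives $z_{n_{k+1}}\le b_{k+1}+3d_{k+1}/2$. The lower bound on $z_{n_{k+1}}$ was proved in (b). Finally, (19) gives $|v^{(N)}_{n_{k+1}-1}|\le4\eta_k$, because $|P_k|$ is large. This proves (18) for $k+1$.

**Step 4: infinitely many jumps.** On $\Omega_0$, (21) shows that each $\theta_n$ with $t_k\le T_n\le2t_k$ lies in $\mathcal C_k\cup D_k$. Since $Y_k\le t_k/4$, the values $\gamma_n$ with $n\in P_k$ and $\theta_n\in\mathcal C_k$ sum to at least $t_k/2$. So there are at least $t_k/(2\bar\gamma_k)$ such indices.

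For $k\in I$ and $n\in P_k$, let $E_n=\{\theta_n\in\mathcal C_k,\ |\xi_n|=k\}$. On $\Omega_0$,
$$\sum_n\mathbb P(E_n\mid\mathcal F_n)\ge\sum_{k\in I}\frac{t_kq_k}{2\bar\gamma_k}=\sum_{k\in I}\frac{w_ka_k^2}{2A_k^2}=\infty .$$
By Lemma B.1, almost surely on $\Omega_0$, infinitely many $E_n$ occur. On $E_n$, (7) and (R3) give
$$\gamma_n\|Z_n\|\ge\frac{\bar\gamma_k}{200}\cdot\frac{a_k}{\sqrt{q_k}}=\frac{A_k}{200}.$$
Since $A_k\to\infty$, (5) gives (2). ∎

## C Proofs of Theorems 3.1–3.3

### C.1 Proof of Theorem 3.1

Lemma B.4 gives (6), and Lemma B.5 then gives the conclusion. ∎

### C.2 Proof of Theorem 3.2

If $\sup u_n=\infty$, use Appendix A. This covers $N=1$. Now let $N\ge2$ and $\sup u_n<\infty$.

Choose a large $m_1$. For $l=1,2,\dots$, apply Lemma B.7 with $m=m_l$ and $\Lambda=m_l^2$, and let $m_{l+1}=m'\ge4m_l$. Put $\rho_l=1/m_l$. For $m_l\le k<m_{l+1}$, replace $x_k$, $V_k(x)$ and $a_k$ by
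$$\rho_l(x_k+60\mathbf e_N),\qquad\rho_lV_k(x/\rho_l-60\mathbf e_N),\qquad\rho_la_k .$$
The fields of block $l$ are now supported at heights in $(40\rho_l,80\rho_l)$, and these ranges are disjoint. Since $\rho_l\ge1/k$, conditions (R1) and (R3) hold. Each block contributes at least 1 to $\sum w_ka_k^2$, which gives (R4).

The rescaling preserves the bound $\sum_k\|DV_k\|^2\le1$. Integrating along segments gives
$$\sum_k\|V_k(x)-V_k(x')\|^2\le\|x-x'\|^2. \tag{22}$$
For large $m_1$, all supports lie in $B(0,1/2)$. All the fields vanish at 0, so (22) gives (R2). We have constructed a route.

Lemma B.8 now provides a single-well loss and an estimate $G=\nabla g+Z$ that satisfy Assumption 3.1 and (2). By (8) and (22),
$$\mathbb E\|G(x,\xi)-G(x',\xi)\|^2\le(c^2+1)\|x-x'\|^2,$$
so Assumption 3.3 holds.

For $N\ge3$, we have $V_k=\nabla U_k$ with smooth, uniformly bounded $U_k$. Set $g(\theta,\pm k)=g(\theta)\pm U_k(\theta)/\sqrt{q_k}$ and $g(\theta,0)=g(\theta)$. These sample losses are integrable because $\sum\sqrt{q_k}\le1$. Their mean is $g$ and their gradient is $G$. ∎

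Corollary 3.1 is the combination of Theorems 3.1 and 3.2.

### C.3 Proof of Theorem 3.3

(a) If $\sum\epsilon_n^2<\infty$, then $u_n\le\sum_i\epsilon_i^2$, and Chebyshev's inequality gives (6). Lemma B.5 applies.

Conversely, let $\sum\epsilon_n^2=\infty$. By Appendix A, we may assume $\sup u_n<\infty$. Lemma B.6 with $\nu=1$ gives $\sum w_k=\infty$. With $U$ as in the proof of Lemma B.7, define for large $k$
$$x_k=(0,1/k),\qquad r_k=2k^{-3},\qquad V_k=\nabla\big[r_kU((\cdot-x_k)/r_k)\big],\qquad a_k=c_0 .$$
The supports are disjoint, and $\|V_k\|\le\sup\|\nabla U\|\le1$. Also $V_k=c_0\mathbf e_1$ on $B(x_k,k^{-3})$. So this is a route, and Lemma B.8 gives (2). The sample losses are defined as in Appendix C.2.

(b) Let $\sup u_n<\infty$, and fix $R,\delta>0$. There is a square-integrable $W(\xi)$ with $\|Z(x,\xi)\|\le W(\xi)$ on $B(0,R)$. Hence
$$\sum_n\pi_R(\delta/\epsilon_n)\le\sum_n\mathbb P\Big(W^2>\frac{\delta^2n}{\sup_iu_i}\Big)<\infty,$$
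and Lemma B.5 applies. If $\sup u_n=\infty$, Appendix A gives a counterexample in this class. ∎
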